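# Increasing Paths on Polars of Cyclic Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polars $C_d(n)^\Delta$ of cyclic polytopes have the largest possible number of vertices, but Amenta and Ziegler found that in even dimension their planar shadows miss most of these vertices. We study the corresponding question for arbitrary increasing paths, and hence for all pivot rules at once. For fixed even $d$ we estimate the maximal length of such a path, taken over all realizations of $C_d(n)^\Delta$.

- For objective functions that are constant on a facet, it is $\Theta(n^{\lceil d/4\rceil})$, roughly the square root of the number of vertices. The same holds for arbitrary objective functions on the unbounded polyhedra obtained by sending a facet to infinity.
- For $d=4$ and arbitrary objective functions, it is $\Theta(n)$.
- For $d\ge 6$ and arbitrary objective functions, it is $\Omega(n^{\lfloor d/4\rfloor+1})$. Thus the first result needs its hypothesis for $d=8,12,16,\dots$.

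In the third case we have no matching upper bound.

## 1 Introduction

Klee [3] asked in 1965 for the largest number $H(d,n)$ of vertices on an increasing edge path of a simple $d$-polytope with $n$ facets. The obvious candidates are the polars $C_d(n)^\Delta$ of cyclic polytopes. They have the maximal number $M(d,n)=\Theta(n^{\lfloor d/2\rfloor})$ of vertices (McMullen [6]), and their graphs are Hamiltonian (Klee [4]). If $H_{\rm cyc}(d,n)$ denotes the maximum over all realizations of this one combinatorial type, then

$$H_{\rm cyc}(d,n)\ \le\ H(d,n)\ \le\ M(d,n). \tag{1}$$

By Klee & Minty [5], the last two quantities have the same order for fixed $d$. Two earlier results suggest that the first behaves differently.

**Theorem 1.1 (Small shadows, Amenta & Ziegler [1, Thm. 5.14])**
*For even $d\ge4$, every planar projection of a realization of $C_d(n)^\Delta$ has $O(n^{d/2-1})$ vertices. For $d=4$ it has at most $3n$.*

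**Theorem 1.2 (Dimension four, Pfeifle [7])**
*$H(4,n)=M(4,n)=n(n-3)/2$ for all $n\ge5$, whereas $H_{\rm cyc}(4,n)<M(4,n)$ for $8\le n\le12$.*

The first theorem concerns a single pivot rule, the shadow vertex rule. The second, like the work of Pfeifle & Ziegler [8] on $d=6$, $n=9$, excludes paths through *all* vertices in finitely many cases. We know of no earlier asymptotic improvement of (1).

Our first result determines the exponent in every even dimension for objective functions that are constant on a facet. Write $H_{\rm fac}(d,n)$ for the corresponding maximum. For general polytopes this restriction is harmless: cutting off the lowest vertex by a level hyperplane achieves it at the cost of one facet. Write $H_\infty(d,n)$ for the maximum over *all* objective functions on the unbounded polyhedra that arise from $C_d(n)^\Delta$ when a facet is sent to infinity.

**Theorem 1.3 (The exponent $\lceil d/4\rceil$)**
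*Let $d\ge2$ be even, $n>d$, and $\ell=\lceil d/4\rceil$. Then*

$$\Big\lfloor \frac n{6\ell}\Big\rfloor^{\ell}\ \le\ H_{\rm fac}(d,n)\ \le\ H_\infty(d,n)+1\ \le\ 4^{\lfloor d/4\rfloor}\binom{n-d-1+\ell}{\ell}+1 .$$

*In particular, $H_{\rm fac}(d,n)$ and $H_\infty(d,n)$ are $\Theta(n^{\lceil d/4\rceil})$ for fixed even $d$.*

The bounds also apply in the diagonal case. For example, $n=3d$ allows paths with $2^{d/4}$ vertices when $4$ divides $d$.

In dimension four we can remove the restriction. Thus the linear bound of Theorem 1.1 holds, with another constant, for every pivot rule, and the gap in Theorem 1.2 is a factor of order $n$.

**Theorem 1.4 (All paths are short in dimension four)**
$H_{\rm cyc}(4,n)=\Theta(n)$.

One might now expect that the restriction never matters. This fails from dimension eight on.

**Theorem 1.5 (Longer paths for general objective functions)**
*For fixed even $d\ge6$ we have $H_{\rm cyc}(d,n)=\Omega(n^{\lfloor d/4\rfloor+1})$.*

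For $d=6$ and $d=8$ this is the order $n^{d/2-1}$ of the upper bound in Theorem 1.1. We do not determine the order of $H_{\rm cyc}(d,n)$ for $d\ge6$; there our only upper bound is (1).

Section 3 proves the upper bound in Theorem 1.3. Section 4 contains both constructions, and Section 5 treats dimension four.

## 2 Some Preliminaries

Throughout, $d=2k$ is even and $P\subseteq\mathbb R^d$ is combinatorially equivalent to $C_d(n)^\Delta$.

### 2.1 Cyclic Polytopes

Describe $P$ by inequalities $s_i\ge0$, one for each facet. We regard the *slacks* $s_i$ as vectors in the $(d+1)$-dimensional space of affine functions on $\mathbb R^d$. We use the following theorem in its polar form.

**Theorem 2.1 (Sturmfels [12])**
*For even $d$, the facets of $P$ can be numbered, and the space of affine functions oriented, so that*

$$\det(s_{i_0},\dots,s_{i_d})>0\qquad\text{whenever } i_0<\dots<i_d. \tag{2}$$

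Conversely, (2) forces the combinatorial type $C_d(n)^\Delta$. We need three standard consequences.

- Condition (2) is invariant under cyclic renumbering, so we read indices modulo $n$.
- The sets of facets that meet in a vertex are the unions of $k$ disjoint *pairs* $\{i,i+1\}$ (Gale [2]). We identify vertices with these sets.
- Any $d+2$ slacks satisfy a unique linear dependence, up to scale. By Cramer's rule its coefficients are nonzero and alternate in sign.

### 2.2 Objective Functions

A path is *increasing* if the objective function $\varphi$ increases strictly along each of its edges. Our counting functions count vertices.

Sending facet $n$ to infinity by a projective transformation produces an unbounded polyhedron. Its vertices are those of $P$ outside that facet, and its affine functions are the quotients $g/s_n$ with $g$ affine.

An example is the set of polynomials $p$ of degree less than $d$ with $p(t_i)\le h(t_i)$ for $1\le i<n$, where $h$ has positive divided differences of order $d$. This is the dual feasible region of Prékopa's discrete moment problem [9].

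**Lemma 2.2** $H_{\rm fac}(d,n)\le H_\infty(d,n)+1$.

**Proof.** We may assume $\varphi=\pm s_n$. An increasing path has at most one vertex on facet $n$, and this is an end of the path. Along the rest, $\mp1/s_n$ increases. □

## 3 The Outer Pairs

Fix an affine function $g$ and a path outside facet $n$ along which $g/s_n$ strictly decreases. Each vertex $\sigma$ of the path consists of $k$ pairs in $\{1,\dots,n-1\}$, which we number from left to right.

**Lemma 3.1 (An outer pair turns at most once)**
*Let $0\le r<k$, and consider a subpath on which the first $r$ pairs are constant. Once pair $r+1$ has moved to the left, it never moves to the right on this subpath. The mirror statement holds at the right end.*

**Proof.** At each vertex $\sigma$ expand

$$g=\sum_{i\in\sigma}\lambda_is_i+\lambda_ns_n ,$$

and put $\lambda_i=0$ for all other $i$. Then $\lambda_n$ is the value of $g/s_n$ at $\sigma$.

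For a step from $\sigma$ to $\sigma'$, write $\sigma\cup\sigma'=\{u_1<\dots<u_{2k+1}\}$. The difference $\lambda'-\lambda$ is a linear dependence on $\{u_1,\dots,u_{2k+1},n\}$ whose last coefficient is negative. Since the signs alternate,

$$\lambda'_{u_p}>\lambda_{u_p}\qquad\text{for all odd }p. \tag{3}$$

Let $x$ and $x'$ be the left elements of pair $r+1$ in $\sigma$ and $\sigma'$. The first $r$ pairs agree, so $u_{2r+1}=\min(x,x')$.

If $x'<x$, then (3) gives $\lambda'_{x'}>0$. If $x'\ge x$ and $\lambda_x>0$, then (3) gives $\lambda'_x>0$, so $x\in\sigma'$ and $x'=x$.

Thus a move to the left makes the coefficient of the left element positive. This property persists, and it excludes moves to the right. The mirror statement follows in the same way, because (3) is symmetric. □

**Proposition 3.2**
*Consider a subpath on which $m$ consecutive pairs are confined to an interval of $2m+r$ indices, while all other pairs are constant. It has at most*

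$$B(m,r):=4^{\lfloor m/2\rfloor}\binom{r+\lceil m/2\rceil}{\lceil m/2\rceil}$$

*vertices.*

**Proof.** This is clear for $m\le1$. For $m\ge2$, let $\alpha$ be the number of indices of the interval to the left of the $m$ pairs, and $\beta$ the number to their right. Cut the subpath into maximal *stretches* with constant $(\alpha,\beta)$. By induction, a stretch has at most $B(m-2,r-\alpha-\beta)$ vertices.

By Lemma 3.1, along the sequence of stretches each of $\alpha,\beta$ has a weakly increasing phase followed by a weakly decreasing one. Fix $s$, and consider the stretches with $\alpha,\beta\le s$. Put $\alpha^*=\alpha$ in the first phase of $\alpha$, and $\alpha^*=2s+1-\alpha$ in the second. Define $\beta^*$ likewise. Then $\alpha^*+\beta^*$ increases strictly from each such stretch to the next, and it lies in $\{0,\dots,4s+2\}$.

Hence at most $4(s+1)$ stretches have $\alpha+\beta\le s$. Since $B$ is nondecreasing in $r$, the number of vertices is at most

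$$4\sum_{s=0}^rB(m-2,r-s)=B(m,r).\qquad\square$$

The case $m=k$, $r=n-1-d$, together with Lemma 2.2, proves the upper bounds in Theorem 1.3.

## 4 Long Paths

### 4.1 Moving Double Roots

Let $V$ be the space of real polynomials in $t$ of degree at most $d$, and let $f(\infty)$ be the coefficient of $t^d$ in $f$. To $x=(x_1<\dots<x_k)$ we associate

$$f_x(t)=\prod_{i=1}^k(t-x_i)^2 .$$

**Definition 4.1 (Ascents)**
Let $S\subseteq\mathbb R$ be finite. An *ascent on $S$* for a smooth function $\Phi$ is a polygonal path in $\{x_1<\dots<x_k\}$ such that

- its segments are parallel to coordinate axes and have their ends in $S^k$, and
- on each closed segment, the derivative of $\Phi$ in the direction of travel is strictly positive.

Its *size* is the number of points of $S^k$ on it.

An ascent remains an ascent if the gradient of $\Phi$ is changed slightly along it.

**Lemma 4.2 (From ascents to increasing paths)**
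*Let $a,b$ be linear functionals on $V$, where $b(f)=f(\infty)+\sum_{y\in S}b_yf(y)$ with all $b_y\ge0$. Suppose that $\Phi(x)=a(f_x)/b(f_x)$ has an ascent of size $N$ on $S$. Then $H_{\rm cyc}(d,n)\ge N$ for all $n\ge2|S|+1$. If $a(f)=-f(\infty)$, then also $H_{\rm fac}(d,n)\ge N$.*

**Proof.** For small $\eta>0$, let $T$ consist of $S$, $S+\eta$, the point $\infty$, and enough further points beyond $\max S+1$ to make $|T|=n$. By Vandermonde's formula, the evaluations at $T$ satisfy (2). So they define a cone in $V$ over a polytope of type $C_d(n)^\Delta$. To $x\in S^k$ corresponds its ray through $\prod_i(t-x_i)(t-x_i-\eta)$.

Suppose the ascent moves $x_i$ between consecutive elements $y<y'$ of $S$. We replace this move by the two pivots

$$\{y,\,y+\eta\}\ \longleftrightarrow\ \{y+\eta,\,y'\}\ \longleftrightarrow\ \{y',\,y'+\eta\}.$$

From left to right, each pivot changes a polynomial $(t-r)h$ into $(t-r')h$ with $r'>r$. As $b$ is positive on both, the change in $a/b$ has the sign of

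$$\delta(h)=a(th)\,b(h)-a(h)\,b(th).$$

For $\eta\to0$, the polynomial $h$ tends to $f_x/(t-x_i)$, with $x_i=y$ or $x_i=y'$. On the other hand,

$$\partial_i\Phi(x)=2\,\delta\big(f_x/(t-x_i)\big)\big/\,b(f_x)^2 .$$

Hence for small $\eta$ all pivots increase $a/b$ in the direction of the ascent.

Now add to $b$ a small positive multiple of the sum of all $n$ evaluations. This preserves our finitely many strict inequalities, and makes the section $b=1$ of the cone bounded. On this section $a$ is the required objective function. If $a(f)=-f(\infty)$, it is constant on a facet. □

### 4.2 Nested Pairs

Let $e_r(x)$ be the $r$-th elementary symmetric function of the doubled list $x_1,x_1,x_2,x_2,\dots$. Then

$$e_2(x)=2\Big(\sum x_i\Big)^2-\sum x_i^2,\qquad \partial_ie_2=2(z-x_i),\quad\text{where } z=2\sum x_i .$$

If $x_i$ moves towards $z$, then $z$ recedes at twice the speed. So in an ascent for $e_2$, any coordinate different from $z$ may move in the direction of $z$ as far as its neighbours allow.

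As in the Klee–Minty construction [5], a slow part of the path will cause a fast part to be repeated. Here the slow part consists of two coordinates that steer $z$.

**Lemma 4.3**
*For $j\ge1$ and $q\ge2$, the function $e_2$ in $2j-1$ variables has an ascent of size at least $q^j$ on a set $S$ with $0\notin S$ and $|S|\le(3j-2)q$.*

**Proof.** For $j=1$, move $x_1$ from $1$ to $q$.

Given an ascent from $A$ to $B$ on $S$, choose $\Delta$ so that $|x_i|<\Delta$ and $|2\sum x_i|<\Delta$ whenever all coordinates lie in the convex hull of $S$. Add a new first coordinate $u$ and a new last coordinate $w$, so that $z=2(u+w)+2\sum x_i$. Start at $x=A$ and $w=-u=2(q+1)\Delta$.

When $u+w=0$, we can run the old ascent from $A$ to $B$. We return to $A$ as follows, writing $A\vee B$ for the coordinatewise maximum.

1. Increase $u$ by $\Delta$. Now $z>\Delta$, so we may raise $x$ to $A\vee B$, last coordinate first.
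2. Decrease $w$ by $2\Delta$. Now $z<-\Delta$, so we may lower $x$ to $A$, first coordinate first.
3. Increase $u$ by $\Delta$. This restores $u+w=0$.

Perform $q$ runs, separated by $q-1$ returns. Throughout, $|z|<3\Delta$ and $-u,w\ge4\Delta$, so $u$ and $w$ always move towards $z$. The size has been multiplied by at least $q$, and $3q-1$ new positions have been used. □

**Proof of the lower bound in Theorem 1.3.** Let $q=\lfloor n/6\ell\rfloor$; we may assume $q\ge2$. Apply Lemma 4.3 with $j=\ell$.

If $k=2\ell-1$, add $\pm M$ to $S$ and put

$$a(f)=-f(\infty),\qquad b(f)=f(\infty)+f(M)+f(-M).$$

Then $b(f_x)=1+2M^d+2M^{d-2}e_2(x)+2M^{d-4}e_4(x)+\cdots$. For large $M$, our ascent is therefore one for $\Phi=-1/b(f_x)$.

If $k=2\ell$, also add a constant first coordinate $-2M$, and divide the terms $f(M)$ and $f(-M)$ by $9M^2$ and $M^2$ respectively. The same computation applies.

In both cases $2|S|+1\le 6\ell q-4q+7\le n$, so Lemma 4.2 gives $H_{\rm fac}(d,n)\ge q^\ell$. □

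### 4.3 A Clock

In Lemma 4.3 each factor $q$ costs two coordinates. With a general objective function, one factor can be obtained from a single coordinate. It acts as a clock that slowly changes the objective function seen by the others.

**Proof of Theorem 1.5.** For $d\equiv2\pmod4$, use Theorem 1.3. So let $d=4\ell$ with $\ell\ge2$. We construct an ascent of size at least $q^{\ell+1}$ on $O(q)$ points.

Reverse the ascent of Lemma 4.3 for $j=\ell-1$. This gives a *descent* for $e_2$ in $2\ell-3$ variables $x$, from $A$ to $B$ say, of size at least $q^{\ell-1}$. For a large $\Lambda$ and $u,w\ge1$, consider the polynomial

$$g(t)=(t+\Lambda u)^2\,(t-\Lambda w)^2\prod_i(t-x_i)^2$$

of degree $d-2$. Define two linear functionals on $V$ by

$$\alpha(f)=-\Lambda^{-3}\cdot(\text{coefficient of }t^{d-5}\text{ in }f),\qquad \beta(f)=\frac{2f(0)}{\Lambda^4\prod_iA_i^2}.$$For $s\ge0$, the function $\Psi_s=\alpha(g)-s\beta(g)$ equals

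$$\Psi_s=2uw(u-w)-2su^2w^2\prod_i\frac{x_i^2}{A_i^2}+\frac{u^2-4uw+w^2}{\Lambda}\,e_1(x)+\frac{2(w-u)}{\Lambda^2}\,e_2(x)+\frac{e_3(x)}{\Lambda^3}. \tag{4}$$

*The run.* Let $\rho=2+\sqrt3$, so that $u^2-4uw+w^2=0$ for $u=\rho w$. Put $w_m=1+m/(10q)$. For $m=0,\dots,q-1$, start at $(u,w)=(\rho w_m,w_m)$ and $x=A$, and proceed as follows.

1. Follow the descent from $A$ to $B$.
2. Raise $u$ to $\rho(w_m+w_{m+1})/2$, and then raise $x$ to $A\vee B$.
3. Raise $w$ to $w_{m+1}$, and then lower $x$ to $A$.
4. Raise $u$ to $\rho w_{m+1}$.

For large $\Lambda$ this is an ascent for $\Psi_0$. Indeed, $u>2w$ throughout, so the first term of (4) increases in both $u$ and $w$. In step 1, the coefficient of $e_1$ vanishes and that of $e_2$ is negative. During the moves of $x$ in steps 2 and 3, the coefficient of $e_1$ is positive and negative, respectively.

The run has size at least $q^\ell$. It leads from $(\rho,1)$ to $(1.1\rho,1.1)$, with $x=A$ at both ends.

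*The return.* Keep $x=A$, and let $W\ge10$. Move $(u,w)$ along

$$(1.1\rho,\,1.1)\to(10W,\,1.1)\to(10W,\,W)\qquad\text{with } s=\tfrac1{4W},$$

and then along

$$(10W,\,W)\to(1,\,W)\to(1,\,1)\to(\rho,\,1)\qquad\text{with } s=\tfrac2W .$$

The first two terms of (4) together have the partial derivatives

$$\partial_u=2w\big(2u(1-sw)-w\big),\qquad \partial_w=2u\big(u(1-2sw)-2w\big).$$

On the five segments, the derivative in the direction of travel is at least

$$3u,\qquad 60W^2,\qquad 2W(2u+W),\qquad 2w,\qquad 3.2u-2,$$

respectively. Each of these is at least $(u+w)/2$. The other terms of (4) contribute $O((u+w)/\Lambda)$, with a constant independent of $W$. Hence a single large $\Lambda$ makes both halves of the return ascents for all $W\ge10$.

Fix $\Lambda$ large enough for the run and the returns, and so that all positions of $x$ lie in $(-\Lambda,\Lambda)$. The run remains an ascent for $\Psi_s$ for all $s$ in some interval $[0,s^*]$ with $s^*>0$. Choose $s_m=8^ms_0>0$ with $s_q\le\min(s^*,1/40)$.

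For $m=0,\dots,q-1$, perform the run with $s=s_m$, followed by the return with $W=1/(4s_m)$. Between the two halves of this return, $s$ increases from $s_m$ to $s_{m+1}$.

*The clock.* Represent $s$ by a last double root at $Ms$, so that $f=g\cdot(t-Ms)^2$. Put

$$a(f)=-\frac{\text{coefficient of }t^{d-1}\text{ in }f}{2M}+\frac{\varepsilon\,\alpha(f)}{M^2},\qquad b(f)=f(\infty)+\frac{\varepsilon\,\beta(f)}{M^2}.$$

As $M\to\infty$, the quotient $a(f)/b(f)$ converges along our compact path, together with its derivatives in $(u,x,w,s)$, to

$$\frac{s+\varepsilon s^2\alpha(g)}{1+\varepsilon s^2\beta(g)}=s+\varepsilon s^2\Psi_s+O(\varepsilon^2).$$

Choose first $\varepsilon>0$ small and then $M$ large. The derivative in $s$ is then positive, and on all other segments the derivative has the same sign as that of $\Psi_s$.

We obtain an ascent of size at least $q^{\ell+1}$. All runs use the same $O(q)$ positions, and each return adds a bounded number. After including $0$ in $S$, Lemma 4.2 applies. □

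## 5 Dimension Four

Let $d=4$ and $n\ge6$, and fix an increasing path for an arbitrary $\varphi$. After a small perturbation of $\varphi$, all vertices have different values.

We shall see that a long path would have to spiral around the highest or the lowest vertex, and that (2) forbids such spirals.

### 5.1 The Annulus

For $2\le j-i\le n-2$, draw the vertex $\{i,i+1,j,j+1\}$ at the point $(i,j)$ of the strip $2\le y-x\le n-2$. Join points at distance $1$, and join consecutive points on each boundary line by *diagonal* edges.

The graph of $P$ is the quotient of this graph by $\tau(i,j)=(j,i+n)$. Its quotient $G$ by the translation $\tau^2$ is a double cover of the graph of $P$, drawn in an annulus. We close the annulus to a sphere by two *caps*.

Each row and each column of $G$ joins the two boundary circles and follows the boundary of a 2-face of $P$. We shall use the following consequence of convexity.

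**(A)** On the boundary of a 2-face, the vertices above a given level form an arc.

By (2), the functional $g\mapsto\det(s_i,s_{i+1},s_j,s_{j+1},g)$ is a positive multiple of evaluation at the vertex $(i,j)$. Put

$$D_i(j)=\det(s_i,s_j,s_{j+1},1,\varphi).$$

**(B)** The edges $(i-1,j)\to(i,j)$ and $(j,i-1)\to(j,i)$ are increasing if $D_i(j)>0$, and decreasing if $D_i(j)<0$.

Indeed, $g\mapsto\det(s_i,s_j,s_{j+1},1,g)$ is a multiple of the increment of $g$ along such an edge. Taking $g=s_{i-1}$ shows that the multiple is positive.

The next lemma is a discrete relative of the bound on the number of tangents of a convex space curve that meet a line [10, 11].

**Lemma 5.1** *The sequence $D_i(j)$, $i+1\le j\le i+n-3$, changes sign at most four times.*

**Proof.** Put

$$c_j=\det(s_{i-1},s_i,s_j,s_{j+1},1)>0,\qquad R(j)=\det(s_i,s_j,s_{j+1},s_{j+2},1).$$

The three-term Grassmann–Plücker relation for $s_j,s_{j+2},\varphi,s_{i-1}$, with common vectors $s_i,s_{j+1},1$, reads

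$$c_j\,D_i(j+1)-c_{j+1}\,D_i(j)=-R(j)\,D_{j+1}(i-1). \tag{5}$$

For $j\le i+n-5$, the relation for $s_j,s_{j+3},1,s_{i-1}$, with common vectors $s_i,s_{j+1},s_{j+2}$, reads

$$c\,R(j)-c'\,R(j+1)=c''c_{j+1},$$

where $c,c',c''$ are determinants of the form (2), and hence positive. So $R(j)\le0$ implies $R(j+1)<0$.

By (A) and (B), the factor $D_{j+1}(i-1)$ changes sign at most twice. Thus the range of $j$ in (5) splits into at most four intervals on which the right-hand side does not change sign. Each accounts for at most one sign change of $D_i$. □

**Lemma 5.2 (No circulation around the top)**
*Let $(p,q)$ be the highest vertex, and let*

$$x^-<p<x^+<y^-<q<y^+<x^-+n$$

*be integers. Then the following sign pattern is impossible, and so is its negative:*

- *$D_p$ and $D_{p+1}$ are positive at $y^+$ and negative at $y^-$;*
- *$D_q$ and $D_{q+1}$ are positive at $x^-$ and negative at $x^+$.*

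**Proof.** Write $\max_P\varphi-\varphi=\mu+\nu$, where $\mu$ is a positive combination of $s_p,s_{p+1}$ and $\nu$ is a positive combination of $s_q,s_{q+1}$. Put

$$Q(j):=\det(\mu,\nu,s_j,s_{j+1},1)=\det(\mu,s_j,s_{j+1},1,\varphi)=-\det(\nu,s_j,s_{j+1},1,\varphi).$$

Either pattern would give $Q$ alternating signs at $x^-,x^+,y^-,y^+$.

Let $\tilde s_i=-s_i$ for $p<i\le q$, and $\tilde s_i=s_i$ for $q<i\le p+n$. Modulo $\mu$ and $\nu$, the vectors $\tilde s_q,\tilde s_{q+1}$ span the same ray, and so do $\tilde s_{p+1},\tilde s_{p+n}$. Apart from these coincidences, (2) gives

$$\det(\mu,\nu,\tilde s_{i},\tilde s_{i'},\tilde s_{i''})>0\qquad\text{for } p<i<i'<i''\le p+n .$$

So in the three-dimensional quotient, the $\tilde s_i$ generate a cone over a convex polygon, in their cyclic order. For $j\not\equiv p,q$, the number $Q(j)$ is the value of the $j$-th inward facet normal of this cone at the vector $1$. These normals are the extreme rays of the dual cone, again in cyclic order. A linear function cannot have alternating signs on four of them. □

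### 5.2 Spirals

The following argument is modelled on the proof of the Poincaré–Bendixson theorem.

**Proof of Theorem 1.4.** The lower bound follows from Theorem 1.3.

Our path has two lifts to $G$, and each of its edges is horizontal or diagonal in one of them. There are only $2n$ diagonal edges. So it suffices to show that a lift $\Gamma$ uses $O(1)$ of the horizontal edges, or *rungs*, between two given adjacent columns.

Discard the at most four rungs whose height is congruent modulo $n$ to a coordinate of the highest or the lowest vertex. By Lemma 5.1 and (A), the remaining rungs split into $O(1)$ intervals $J$ in which all rungs increase in the same direction, and $\varphi$ is monotone along both columns. Fix one such $J$.

Let $r_1,r_2,\dots$ be the rungs of $J$ used by $\Gamma$, in this order, and let $t_m$ be the value of $\varphi$ at the tail of $r_m$. Since $t_m$ increases, the heights of the $r_m$ are monotone.

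Follow $\Gamma$ from the midpoint of $r_m$ to the midpoint of $r_{m+1}$, and return vertically. This gives a simple closed curve $L_m$ on the sphere. The later vertices of $\Gamma$ lie on one open side of $L_m$, its *forward side*, and the earlier vertices lie on the other, its *backward side*.

An edge that meets $L_m$ either has a vertex on $L_m$, or is a rung between $r_m$ and $r_{m+1}$. Hence:

**(C)** Every edge path that meets $L_m$ contains a vertex with value in $(t_m,t_{m+1}]$.

We bound the number of curves $L_m$ of each of three kinds.

*Case 1: $L_m$ separates the caps.* Fix the cap that lies on the forward side. Let $L_m$ and $L_{m'}$ be the first and the last curve of this kind. Consider a horizontal or vertical edge $v\to v'$ of $\Gamma$ that comes after $L_m$ and before $L_{m'}$.

Suppose it points towards the backward cap. Continuing along its row or column, we meet $L_m$, and by (C) we find a vertex lower than $v$. Going in the opposite direction, we meet $L_{m'}$ and find a vertex higher than $v'$. This contradicts (A).

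So all these edges change $y-x$ in the same direction, and there are at most $n-4$ of them. Including diagonal edges, this part of $\Gamma$ has at most $3n-4$ edges. Each curve that goes around the annulus needs at least $n-1$ edges. Thus there are at most five curves for each choice of the cap.

*Case 2: the forward side of $L_m$ contains no cap.* Let $m_0$ be the first such index, and $F$ the forward side of $L_{m_0}$. This is an open disc in the interior of the annulus. Let $K$ be the component of the subgraph $\{\varphi>t_{m_0+1}\}$ of $G$ that contains the rest of $\Gamma$. By (C), $K\subseteq F$.

We have $K\ne\tau K$. Otherwise a path in $K$ from a vertex $v$ to $\tau v$, followed by its image under $\tau$, would be a closed walk in $F$ that winds an odd number of times around the annulus. Thus $K\cap\tau K=\emptyset$. Every increasing path can be continued to a lift of the highest vertex, so $K$ contains exactly one such lift, say $(p,q)$.

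Next, no column index of a vertex in $K$ is congruent modulo $n$ to a row index of a vertex in $K$. To see this, let $(i,y)\in K$. Column $i$ meets $L_{m_0}$ both above and below this vertex. By (C) and (A), all vertices of the column with value above $t_{m_0+1}$ therefore belong to $K$. If also $(x,i)\in K$, then $\tau(x,i)=(i,x+n)$ would lie in $K\cap\tau K$.

Lift $K$ to the strip. Its column indices form an interval $I\ni p$, and its row indices form an interval $I'\ni q$. We have just shown that

$$\max I<\min I',\qquad \max I'<\min I+n. \tag{6}$$

Now let $m>m_0$ be another index of Case 2. The vertices on $L_m$ lie in $K$. An increasing continuation of $\Gamma$ ends at $(p,q)$ and cannot cross $L_m$, so $L_m$ winds once around $(p,q)$. Suppose it does so clockwise; in the other case all signs below are reversed.

By the choice of $J$, the vertical return segment of $L_m$ avoids column $p$ and row $q$. So the part of $\Gamma$ on $L_m$ makes four *passages*:

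- through column $p$, rightwards above $(p,q)$ and leftwards below it;
- through row $q$, upwards to the left of $(p,q)$ and downwards to its right.

The first passage enters column $p$ at some height $j$, possibly moves along the column, and leaves it at a height $j'$. By (B), $D_p(j)>0$ and $D_{p+1}(j')>0$. Passages belonging to different curves occupy disjoint intervals of the column. By Lemma 5.1, for all but $O(1)$ of the curves we thus have $D_{p+1}(j)>0$ as well.

The same reasoning applies to the other three passages. A curve that is exceptional for none of the four would, by (6), give a sign pattern excluded by Lemma 5.2. Hence Case 2 contains $O(1)$ curves.

*Case 3: the backward side of $L_m$ contains no cap.* This is Case 2 for $-\varphi$ and the reversed path. □

Pfeifle [7] conjectured that for $n\ge8$, the graph of $C_4(n)^\Delta$ has no directed Hamilton path even for abstract objective functions that satisfy the Holt–Klee conditions. Theorem 1.4 proves the consequence for linear functions and large $n$. It does not settle the abstract conjecture, since Lemmas 5.1 and 5.2 use the determinants (2).
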